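\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}

\begin{document}

\begin{frontmatter}

\title{Continuous Weight Selection for Super-Convergent\\ Neural Network Approximation of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep networks of width $\cO(N)$ and depth $\cO(L)$ approximate functions of smoothness $s$ on $[0,1]^d$ at the rate $(NL)^{-2(s-n)/d}$ in the $\W^{n,p}$ norm. As $L\to\infty$, this rate cannot be attained on the whole unit ball by weights that depend continuously on the target. Hon and Yang asked on which subclasses it can. We answer their question for closed subclasses of the unit ball of $\W^{s,\infty}$, for integers $0\le n<s$ and $p\in[1,\infty]$, using ReLU when $n\le1$ and ReLU together with its square otherwise. The rate is attained continuously for all $N$ and $L$ if and only if the nonlinear $k$-widths of the subclass are $\cO(k^{-2(s-n)/d})$. We also show that every continuous family of targets in the unit ball with at most $N^2L$ parameters is approximated at the full rate by weights continuous in those parameters. Once the family has more parameters than the network has weights, the worst-case rate drops to $(N^2L)^{-(s-n)/d}$.
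\end{abstract}

\end{frontmatter}

\section{Introduction}

Deep neural networks are widely used as trial functions for partial differential equations, where errors are measured in Sobolev norms. An approximation theorem says that good weights exist for each target function. In applications the target moves with the data, with time, or with the parameters of the equation, and one would like the weights to follow it continuously.

For very deep networks these two demands conflict. Hon and Yang \cite[Theorems 1.1 and 1.4]{HY} give the error bound $\cO((NL)^{-2(s-n)/d})$ in $\W^{n,p}$ for functions in $C^s([0,1]^d)$, using width $\cO(N\log N)$ and depth $\cO(L\log L)$. Up to logarithms such a network has $N^2L$ weights. With that many continuously selected parameters, no method does better than $(N^2L)^{-(s-n)/d}$ on the unit ball \cite{DHM,Siegel24}. The faster rate is therefore called super-convergent. In their introduction, Hon and Yang observe that this obstruction concerns only the worst case, and they propose to characterize the subclasses on which a continuous weight selection exists. We do so for closed subclasses.

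Throughout, $d,s\in\N^+$, $0\le n<s$ is an integer, $p\in[1,\infty]$, and
\[
r=\frac{s-n}{d},\qquad X=\W^{n,p}([0,1]^d),\qquad
\cF=\big\{f:\|f\|_{\W^{s,\infty}([0,1]^d)}\le1\big\}.
\]
The ball $\cF$ contains the class considered in \cite{HY} and carries the topology of uniform convergence. Our networks use only the ReLU $\sigma_1$ if $n\le1$. If $n\ge2$, each neuron uses $\sigma_1$ or $\sigma_1^2$, and this choice is part of the architecture. A network $\phi(\cdot;\theta)$ of width $N$ and depth $L$ has $P(N,L)\le(d+3)N^2L$ weights, biases included. For $\cK\subseteq\cF$, let
\[
\cE(\cK;N,L)=\inf_{\Sigma}\ \sup_{f\in\cK}\|f-\phi(\cdot;\Sigma(f))\|_X,
\]
where the infimum runs over these architectures and all continuous $\Sigma:\cK\to\R^{P(N,L)}$. We compare this error with the nonlinear width of DeVore, Howard and Micchelli \cite{DHM}, in the form
\[
\delta_k(\cK)=\inf_{a,g}\ \sup_{f\in\cK}\|f-g(a(f))\|_X .
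\]
Here $a:\cK\to\R^k$ is continuous and $g:\R^k\to X$ is arbitrary. The constants $C\in\N^+$ and $c>0$ below depend only on $s$ and $d$. Our first main result is the following.

\begin{theorem}\label{thm:main}
For every nonempty closed $\cK\subseteq\cF$ and all $N,L\in\N^+$,
\[
\delta_{P(CN,CL)}(\cK)\ \le\ \cE(\cK;CN,CL)\ \le\ 2\,\delta_{N^2L}(\cK)+C(NL)^{-2r}.
\]
\end{theorem}

The first inequality is the known obstruction. The second says that, down to the super-convergent rate, there is no other. This holds although the map $g$ may be tailored to $\cK$ and need not be computable by any small network. The characterization follows.

\begin{corollary}\label{cor:char}
Let $\cK\subseteq\cF$ be nonempty and closed, and consider the bound
\begin{equation}\label{eq:super}
\cE(\cK;C'N,C'L)\le C'(NL)^{-2r}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item It holds for some $C'$ and all $N,L\in\N^+$ if and only if $\delta_k(\cK)=\cO(k^{-2r})$.
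\item Let $\lambda\ge0$. It holds for some $C'$, all $N\in\N^+$ and $L=\lceil N^\lambda\rceil$ if and only if $\delta_k(\cK)=\cO(k^{-r(2+2\lambda)/(2+\lambda)})$.
\end{enumerate}
\end{corollary}

The criterion does not force additional smoothness. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_{\W^{s,\infty}}\le\frac12$, and put
\begin{equation}\label{eq:bumps}
f_{K,a}(x)=K^{-s}\sum_{\beta\in\{0,\dots,K-1\}^d}a_\beta\,\psi(Kx-\beta),\qquad a\in[-1,1]^{K^d}.
\end{equation}
Let $\cK$ consist of $0$ and all $f_{K,a}$ with $K\ge2$ for which at most $K^{d/2}$ entries of $a$ differ from $\pm1$. This class is closed, and it is unbounded in every H\"older space of order greater than $s$. Its members with $K\le K_0$ form a relatively open and closed polyhedron, which embeds in $\R^k$ for $k\ge2K_0^{d/2}+1$. The other members have norm $\cO(K_0^{n-s})$. Hence $\delta_k(\cK)=\cO(k^{-2r})$.

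Next we consider parametrized families of targets, such as solutions of a parametric equation. No regularity in the parameters is required beyond continuity.

\begin{theorem}\label{thm:family}
Let $N,L,k,P\in\N^+$.
\begin{enumerate}[label=(\roman*)]
\item For every continuous map $t\mapsto f_t$ from $[0,1]^k$ to $\cF$, there are an architecture of width $CN$ and depth $CL$ and weights $\theta(t)$, continuous in $t$, such that
\[
\sup_t\|f_t-\phi(\cdot;\theta(t))\|_X\le
\begin{cases}
C(N^2L^2)^{-r}&\text{if }k\le N^2L,\\
C(N^2L)^{-r}&\text{for every }k.
\end{cases}
\]
\item If $k>P$, there is such a family for which every continuous choice of $P$ weights has error at least $cP^{-r}$ for some $t$.
\end{enumerate}
\end{theorem}

Thus the whole factor $L^{r}$ is lost while $k$ grows by a constant factor. A partition of unity on $[0,1]^k$ also gives continuous weights, but it uses $k+1$ complete networks. That is useless when $k$ is comparable with the number of weights.

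Our last result determines how small the set of targets responsible for the obstruction can be made.

\begin{theorem}\label{thm:codim}
Let $N,L,P\in\N^+$.
\begin{enumerate}[label=(\roman*)]
\item There is a finite, possibly empty, union $Z$ of closed affine subspaces of $C([0,1]^d)$ of codimension $N^2L+1$ with the following property. For every open $U\supseteq Z$, some continuous weight selection on all of $\cF$, with width $CN$ and depth $CL$, has error at most $C(N^2L)^{-r}$ on $\cF$ and at most $C(NL)^{-2r}$ on $\cF\setminus U$.
\item If $Z$ is a finite union of closed affine subspaces of codimension greater than $P$, then there is an open $U\supseteq Z$ such that every continuous selection of $P$ weights has error at least $cP^{-r}$ somewhere on $\cF\setminus U$.
\end{enumerate}
\end{theorem}

The separation between continuous and discontinuous weight selection is due to Yarotsky \cite{Yar18}. It was extended to higher smoothness in \cite{YZ}, and super-convergent rates in terms of width and depth were given in \cite{LSYZ}. Later work sharpened the $L^p$ rates \cite{Siegel23,Yang24,Nagler} and developed the Sobolev estimates of \cite{HY} further \cite{YYX,YWYX}. For ReLU networks and $n=0$, the rate $(NL)^{-2r}$ is optimal on $\cF$ up to a logarithm even without continuity \cite{Siegel23}. These super-convergent constructions round the data of the target and pack the digits into weights, so they are discontinuous. Continuous selections for sparse wavelet expansions go back to \cite{DKLT}. If both $a$ and $g$ must have bounded Lipschitz constants, entropy becomes the obstruction \cite{CDPW}. Our results concern continuity, as in \cite{DHM,HY}, and give no bound on the sensitivity of a network to its weights.

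We use the difference coding of Kolmogorov and Tikhomirov \cite{KT} and the bit extraction of \cite{BMM}, which were combined in \cite{Yar18}. We also use the classical idea of pushing a $k$-dimensional set onto the $k$-skeleton of a grid \cite{FF}. This replaces rounding by a continuous operation that leaves at most $k$ numbers unrounded. The difficulty is that one unrounded digit corrupts all the digits stored after it, and the positions of these digits move with the target. We repair each of them with $\cO(1)$ weights on average, and we redistribute the layers continuously between extraction and repair.

Section \ref{sec:pre} collects notation and auxiliary results. Section \ref{sec:outside} derives the theorems above from an estimate outside a trifling region of function space. That estimate is proved in Sections \ref{sec:match} and \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

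\subsection{Deep Neural Networks}

We use the following conventions.
\begin{enumerate}
\item We write $\sigma_1(y)=\max\{y,0\}$. A $\sigma_1$-NN uses only $\sigma_1$, and a $\sigma_2$-NN may also use $\sigma_1^2$. The depth is the number of hidden layers. A function outside $X$ has $X$-norm $+\infty$.
\item Let $T$ be a compact metric space. Networks $(\phi_t)_{t\in T}$ form a \emph{continuous family} if they share one architecture and their weights are continuous in $t$. We often suppress $t$.
\item Continuous families can be composed, run in parallel, and combined linearly with coefficients continuous in $t$. The identity $y=\sigma_1(y)-\sigma_1(-y)$ carries a number through a layer. In particular, a continuous family can be padded to any larger depth and any larger width that is at least two.
\item The $s$-th difference of a sequence is $\Delta^sc_m=\sum_{l=0}^s(-1)^{s-l}\binom sl c_{m+l}$. The value of $C$ may change from line to line.
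\end{enumerate}

\subsection{Sobolev Spaces}

The $\W^{n,p}$ norm is the $\ell^p$ norm of the numbers $\|\partial^\alpha f\|_{L^p}$, $|\alpha|\le n$. Hence
\[
\|\partial_1^nf\|_{L^1([0,1]^d)}\le\|f\|_X\le C\|f\|_{\W^{n,\infty}([0,1]^d)}.
\]
The set $\cF$ is convex, and it is compact in $C^{s-1}([0,1]^d)$ by the Arzel\`a--Ascoli theorem. So the uniform norm and the $X$-norm induce the same topology on $\cF$.

Higher order reflection in one variable at a time, followed by a cut-off, gives a bounded linear extension operator $E:C([0,1]^d)\to C_b(\R^d)$; see \cite[Chapter 5]{AF}. It can be chosen so that $Ef$ is supported in $[-1,2]^d$ and $\|Ef\|_{\W^{s,\infty}(\R^d)}\le C$ for $f\in\cF$.

Fix an even spline $\omega\in C^{s-1}(\R)$ of degree $s$, with integer knots and support in $[-2s,2s]$, such that $\sum_{m\in\Z}\Pi(m)\omega(y-m)=\Pi(y)$ for all polynomials $\Pi$ of degree less than $s$. Such splines are classical \cite{Sch}: take a suitable combination of $s$ consecutive shifts of the cardinal B-spline of degree $s$, and then its even part. There are constants $\omega_l$ such that
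\begin{equation}\label{eq:omega}
\omega(u)=\sum_{l=1}^{2s}\omega_l\,\sigma_1(l-u)^s\qquad(u\ge0).
\end{equation}
Put $\Phi(y)=\prod_{i=1}^d\omega(y_i)$.

\begin{lemma}\label{lem:quasi}
Let $f\in\cF$, $K\in\N^+$ and $R=2K+2s$. Suppose that $|v_\beta-Ef(\beta/K)|\le2K^{-s}$ for $\beta\in\{-R,\dots,R\}^d$. Then $Q(x)=\sum_\beta v_\beta\Phi(Kx-\beta)$ satisfies
\[
\|f-Q\|_{\W^{n,\infty}([0,1]^d)}\le CK^{n-s}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of $Ef$ of degree $s-1$ at $x_0\in[0,1]^d$. Near $x_0$,
\[
Q(x)-\Pi(x)=\sum_{|\beta-Kx_0|_\infty\le2s}\big(v_\beta-\Pi(\beta/K)\big)\Phi(Kx-\beta).
\]
There are at most $C$ terms, and each coefficient is at most $CK^{-s}$ in absolute value. Differentiate at $x_0$ up to order $n$.
\end{proof}

\subsection{Auxiliary Networks}

The following networks are standard and do not depend on the target.

\begin{lemma}\label{lem:aux}
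Let $B,N,L\in\N^+$. Each of the following is realized by a $\sigma_1$-NN of width $C_BN$ and depth $C_BL$, where $C_B$ depends only on $B$.
\begin{enumerate}[label=(\roman*)]
\item For any $\varepsilon\in(0,\frac13]$, a function equal to $m$ on $[m,m+1-\varepsilon]$ for all integers $|m|\le BN^2L^2$.
\item A function equal to $\dist(y,\Z)$ for $|y|\le BN^2L^2$.
\item A function $\mult:\R^2\to\R$ that vanishes on both axes and satisfies
\[
\|\mult(x,y)-xy\|_{\W^{1,\infty}([-B,B]^2)}\le(2NL)^{-B}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The case $d=1$ of \cite[Proposition 4.3]{LSYZ} gives the staircase in (i) for $0\le m<N^2L^2$, with width $4N+3$ and depth $4L+5$. Replace $N$ by $2BN$ and translate.

The function $\dist(2Ny,2\Z)$ on $[0,1]$ needs one hidden layer of width $2N$. Its $l$-fold composition is $\dist((2N)^ly,2\Z)$. Since $(2N)^L\ge NL$, rescaling gives (ii).

By \cite[Lemma 3.2]{HY}, which builds on \cite{Yar17,LSYZ}, some $\sigma_1$-NN $q$ of width $3N$ and depth $2L$ satisfies $\|q(y)-y^2\|_{\W^{1,\infty}([0,1])}\le N^{-L}$. Use this with $N+1$ and a sufficiently large multiple of $L$, and set
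\[
\mult(x,y)=B^2\Big(q\big(\tfrac{|x+y|}{2B}\big)-q\big(\tfrac{|x-y|}{2B}\big)\Big).\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}

The constructions in \cite{LSYZ,HY} set aside a trifling region of inputs, on which rounding is ambiguous. We set aside a region of \emph{targets}, on which many roundings are ambiguous at once. Given bounded linear functionals $c_0,\dots,c_{M-1}$ on $C([0,1]^d)$, a shift $\zeta\in[0,1]^M$, and $\eta\ge0$, define
\[
\Omega(\zeta,\eta,k)=\Big\{f\in\cF:\ \dist\big(c_m(f)+\zeta_m,\ \Z+\tfrac12\big)\le\eta\ \text{ for more than $k$ indices }m\Big\}.
\]
These sets are compact and decrease to $\Omega(\zeta,0,k)$ as $\eta\downarrow0$. Hence a closed subset of $\cF$ that misses $\Omega(\zeta,0,k)$ also misses $\Omega(\zeta,\eta,k)$ for all small $\eta>0$.

\subsection{Approximation Outside the Trifling Region}\label{sec:outside}

\begin{theorem}\label{thm:core}
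Let $N,L,K\in\N^+$ with $K^d\le N^2L^2$. There are $M\le C(K^d+L)$ bounded linear functionals $c_m$ on $C([0,1]^d)$ with the following property. For all $\zeta\in[0,1]^M$, $\eta\in(0,\frac12)$ and $k\in\N^+$, there is a continuous family $(\phi_f)_{f\in\cF}$ of width at most $CN$ and depth at most $C(L+k/N^2)$ such that
\[
\|f-\phi_f\|_{\W^{n,\infty}([0,1]^d)}\le CK^{n-s}\qquad\text{for all }f\in\cF\setminus\Omega(\zeta,\eta,k).
\]
The networks are $\sigma_1$-NNs if $n\le1$ and $\sigma_2$-NNs otherwise.
\end{theorem}

We first deduce the main results from this theorem. We use two choices of parameters, both of which give width $CN$ and depth $CL$.
\begin{itemize}
\item The \emph{fine} choice is $K=\lfloor(N^2L^2)^{1/d}\rfloor$ and $k\le N^2L$. The error outside $\Omega$ is at most $C(NL)^{-2r}$.
\item The \emph{coarse} choice is $K=\lfloor(N^2L)^{1/d}\rfloor$ and $k=M\le CN^2L$. Then $\Omega$ is empty, and the error is at most $C(N^2L)^{-r}$ on all of $\cF$.
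\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:family}]
(i) The coarse choice gives the bound for every $k$. Suppose that $k\le N^2L$, and make the fine choice. Let $g_t\in\cF$ be the piecewise affine interpolant of $t\mapsto f_t$ on a triangulation of $[0,1]^k$. If the mesh is small, then $\|f_t-g_t\|_X\le(NL)^{-2r}$ for all $t$.

For each set $I$ of $k+1$ indices, the map $t\mapsto(c_m(g_t))_{m\in I}$ is Lipschitz, so its image is a null set in $\R^{k+1}$. For almost every $\zeta$, all these images, shifted by $(\zeta_m)_{m\in I}$, therefore avoid $(\Z+\frac12)^{k+1}$. For such a $\zeta$, the compact set $\{g_t\}$ misses $\Omega(\zeta,0,k)$, and hence it misses $\Omega(\zeta,\eta,k)$ for some $\eta>0$. Take for $\theta(t)$ the weights of $\phi_{g_t}$.

(ii) We use the Borsuk--Ulam argument of \cite{DHM}, with a nonlinear odd map as in \cite{Siegel24}. It suffices to use the parameter set $[-1,1]^{P+1}$, whose boundary we denote by $S$. Let $K=\lceil(2P)^{1/d}\rceil$, and number the bumps in \eqref{eq:bumps} by $m=1,\dots,K^d$. Let $a_m(t)$ be the truncation of $\Lambda\sum_{l=0}^Pt_lm^l$ to $[-1,1]$.

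A nonzero polynomial of degree at most $P$ has at most $P$ zeros. By compactness, we can thus choose $\Lambda$ so large that, for every $t\in S$, all but at most $P$ of the $a_m(t)$ equal $\pm1$. The family $f_t=f_{K,a(t)}$ lies in $\frac12\cF$, is odd and Lipschitz in $t$, and satisfies
\[
\|f_t\|_X\ge\tfrac12K^{n-s}\|\partial_1^n\psi\|_{L^1}\ge cP^{-r}\qquad(t\in S).
\]
Any continuous $\theta:S\to\R^P$ has $\theta(t)=\theta(-t)$ for some $t\in S$. The same network then approximates $f_t$ and $-f_t$, so one of the two errors is at least $\|f_t\|_X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first inequality, take $a=\Sigma$. Let $g(\theta)=\phi(\cdot;\theta)$ when this function is in $X$, and $g(\theta)=0$ otherwise.

For the second, we pass to a finite-dimensional family, as in the comparison of nonlinear and Alexandrov widths in \cite{DKLT}. Let $k=N^2L$ and $\varepsilon>\delta_k(\cK)$, and choose $a,g$ with error less than $\varepsilon$. Then $a(f)=a(f')$ implies $\|f-f'\|_X<2\varepsilon$. Since $\cK$ is compact, there is $\tau>0$ such that
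\begin{equation}\label{eq:fiber}
|a(f)-a(f')|\le2\tau\quad\Longrightarrow\quad\|f-f'\|_X<2\varepsilon\qquad(f,f'\in\cK).
\end{equation}
Triangulate a cube containing $a(\cK)$ by simplices of diameter at most $\tau$. For each vertex $v$, choose $f_v\in\cK$ minimizing $|a(f_v)-v|$. Affine interpolation gives a continuous family $f_t\in\cF$ on the cube.

If $a(f)$ lies in a simplex with vertex $v$, then $|a(f_v)-v|\le|a(f)-v|\le\tau$. By \eqref{eq:fiber} and convexity, $\|f-f_{a(f)}\|_X<2\varepsilon$. Apply Theorem \ref{thm:family}(i) to $f_t$ and set $\Sigma=\theta\circ a$. The error is at most $2\varepsilon+C(NL)^{-2r}$, and the size of the network does not depend on $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
In both parts, sufficiency follows from the upper bound in Theorem \ref{thm:main} and padding. Conversely, \eqref{eq:super} gives $\delta_k(\cK)\le C'(NL)^{-2r}$ for every $k\ge(d+3)C'^3N^2L$. For (i), take $N=1$ and the largest admissible $L$. For (ii), take the largest admissible $N$, which has order $k^{1/(2+\lambda)}$.
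\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:codim}]
(i) Make the fine choice with $k=N^2L$. Consider the systems
\[
c_m(f)+\zeta_m=h_m\quad(m\in I),\qquad |I|=k+1,\quad h_m\in\Z+\tfrac12 .
\]
For almost every $\zeta$, each such system with linearly dependent functionals has no solution. Fix such a $\zeta$, and let $Z$ be the union of the finitely many solution sets that meet $\cF$. Each has codimension $k+1$, and $Z\cap\cF=\Omega(\zeta,0,k)$.

Given $U$, choose $\eta>0$ with $\Omega(\zeta,\eta,k)\subseteq U$. Choose a continuous $\chi:\cF\to[0,1]$ that vanishes on this set and equals $1$ on $\cF\setminus U$. Then
$\chi(f)\phi_f^{\rm fine}+(1-\chi(f))\phi_f^{\rm coarse}$
has the stated errors.

(ii) Let $\mathcal S=\{f_t:t\in S\}\subseteq\frac12\cF$ be as in the proof of Theorem \ref{thm:family}(ii). Each subspace in $Z$ is contained in a set $\{\ell=h\}$, where $\ell:C([0,1]^d)\to\R^{P+1}$ is bounded, linear and onto. By density, there is a finite-dimensional space $V$ of polynomials on which all these maps are onto. Each $\ell(\mathcal S)$ is a null set, so $g+\mathcal S$ misses $Z$ for almost every $g\in V$. Choose such a $g$ in $\frac12\cF$, and let $U$ be the complement of $g+\mathcal S$. The same Borsuk--Ulam argument applies to the family $g+f_t$.
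\end{proof}

\subsection{Continuous Point Matching}\label{sec:match}

The proof of Theorem \ref{thm:core} needs a continuous replacement for the point matching step of \cite{LSYZ,HY}. We obtain it in three steps.
\begin{enumerate}
\item We store $N^2$ numbers at moving addresses in a network of width $\cO(N)$ and depth $3$.
\item We use these tables to run a recurrence with sparse corrections. The cost depends only on the total number of corrections, however they are distributed among the steps.
\item We express the extraction of partly unrounded digits as such a recurrence.
\end{enumerate}

The first step adapts the two-level representation of free-knot splines in \cite{SYZ,DDFHP}.

\begin{lemma}\label{lem:table}
Let $N\ge2$, and let $A_q,w_q:T\to\R$, $0\le q<N^2$, be continuous. Suppose that, for every $t$,
\begin{enumerate}[label=(\alph*)]
\item $A_q\le A_{q+1}$ and $A_q<A_{q+3}$ whenever these are defined;
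\item $A_q\in\Z$ whenever $w_q\ne0$.
\end{enumerate}
Then there is a continuous family of $\sigma_1$-NNs $\phi_t:\R\to\R$, of width $8N+2$ and depth $3$, such that
\[
\phi_t(j)=\sum_{q:\,A_q=j}w_q\qquad(j\in\Z).
\]
Moreover, $\phi_t$ vanishes on $\R$ if all $w_q(t)$ vanish.
\end{lemma}

\begin{proof}
For $0\le g<N$, let $Y_g=[A_{gN},A_{gN+N-1}]$. By (a), distinct intervals whose indices have the same parity are disjoint. Since $T$ is compact, their distances exceed $4\varepsilon$ for some $\varepsilon>0$ independent of $t$.

Let $\tau_g$ be the trapezoid equal to $1$ on $Y_g$ and to $0$ at distance at least $\varepsilon$ from $Y_g$. Let $\tilde\tau_g$ be the trapezoid equal to $1$ at distance at most $\varepsilon$ and to $0$ at distance at least $2\varepsilon$. Each uses four neurons, with fixed slopes and continuous biases. For $\pi\in\{0,1\}$ and $0\le l<N$, put
\[
\alpha_{\pi,l}=\sum_{g\equiv\pi}A_{gN+l}\,\tilde\tau_g,\qquad
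v^\pm_{\pi,l}=\sum_{g\equiv\pi}\sigma_1(\pm w_{gN+l})\,\tau_g,
\]
where congruences are modulo $2$. Fix $\Lambda\ge\max_{q,t}|w_q(t)|$. We claim that, for $j\in\Z$,
\begin{equation}\label{eq:table}
\sigma_1\big(v^\pm_{\pi,l}(j)-\Lambda|j-\alpha_{\pi,l}(j)|\big)
=\sum_{g\equiv\pi:\ A_{gN+l}=j}\sigma_1(\pm w_{gN+l}).
\end{equation}
Note that $A_{gN+l}=j$ implies $\tau_g(j)=1$. So both sides vanish if $v^\pm_{\pi,l}(j)=0$. Otherwise exactly one $g\equiv\pi$ has $\tau_g(j)>0$, and $w_{gN+l}\ne0$ for this $g$. Then $\alpha_{\pi,l}(j)=A_{gN+l}$, which is an integer by (b). If it equals $j$, both sides are $\sigma_1(\pm w_{gN+l})$. If not, $|j-\alpha_{\pi,l}(j)|\ge1$ and both sides vanish.

Define $\phi_t$ by summing the left side of \eqref{eq:table}, with the sign $\pm$, over $\pi$, $l$ and both signs. The first layer computes the trapezoids and carries the input. The second computes the absolute values and carries the $v^\pm_{\pi,l}\ge0$. The third applies the outer $\sigma_1$. If all $w_q$ vanish, every summand vanishes on $\R$.
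\end{proof}

In the next lemma, $\mu_\kappa$ reserves room for the correction $e_\kappa$. The room must be fully available before the correction becomes nonzero.

\begin{lemma}\label{lem:recurrence}
Let $F:\R^S\to\R^S$ be a fixed $\sigma_1$-NN, let $N\ge2$, and let $H,J,k\in\N^+$. For $0\le\kappa<HJ$, let $e_\kappa:T\to\R^S$ and $\mu_\kappa:T\to[0,1]$ be continuous, with $\mu_\kappa=1$ wherever $e_\kappa\ne0$.

There is a continuous family of $\sigma_1$-NNs $\Psi_t:\R^S\to\R^S$, of width at most $C_FN$ and depth at most $C_F(H+k/N^2)$, with the following property. Suppose that $\sum_\kappa\mu_\kappa(t)\le k$ and
\[
z_i=F(z_{i-1})+e_{\kappa_i}(t)\qquad(1\le i\le H),
\]
where $\kappa_i$, the first coordinate of $z_{i-1}$, is an integer in $[(i-1)J,iJ)$. Then $\Psi_t(z_0)=z_H$. The constant $C_F$ depends only on $S$ and on the width and depth of $F$.
\end{lemma}

\begin{proof}
\emph{Placing the corrections.}
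Put $\gamma_\kappa=5N^2$ if $J$ divides $\kappa$, and $\gamma_\kappa=1/(HJ)$ otherwise. Define
\[
b_{-1}=0,\qquad b_\kappa=b_{\kappa-1}+\gamma_\kappa+2\mu_\kappa,\qquad I_\kappa=[b_\kappa-2\mu_\kappa,\,b_\kappa].
\]
The intervals $I_\kappa$ are disjoint and move continuously with $t$. A gap of length $5N^2$ precedes the intervals of each step. For $y\ge0$, let
\[
A(y)=-1+\sum_\kappa\min\Big\{1,\ \frac{\sigma_1(y-b_{\kappa-1})}{\gamma_\kappa}\Big\}+\sigma_1(y-b_{HJ-1}).
\]
This function is jointly continuous in $(t,y)$. It equals $\kappa$ on $I_\kappa$ and is strictly increasing elsewhere. For integers $q\ge0$, set
\[
A_q=A(q),\qquad w_q=\sum_\kappa\sigma_1\big(1-|q-(b_\kappa-\mu_\kappa)|\big)\,e_\kappa .
\]
Each $I_\kappa$ has length at most $2$, so $A_q<A_{q+3}$. If the $\kappa$-th term of $w_q$ is nonzero, then $\mu_\kappa=1$, hence $q\in I_\kappa$ and $A_q=\kappa$. The integer translates of the hat function sum to $1$, and therefore
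\begin{equation}\label{eq:sum}
\sum_{q:\,A_q=\kappa}w_q=e_\kappa .
\end{equation}
For each $m\ge0$, apply Lemma \ref{lem:table} coordinatewise to the indices $mN^2\le q<(m+1)N^2$. This gives a continuous family $\phi_m:\R\to\R^S$.

\emph{Placing the applications of $F$.}
Let $u_i=b_{(i-1)J-1}/N^2$ for $1\le i\le H$. The long gap before step $i$ is $(u_iN^2,(u_i+5)N^2)$. With $\chi(y)=\min\{1,2\sigma_1(1-|y|)\}$, put
\[
\lambda_m=\sum_{i=1}^H\chi(m-u_i-1),\qquad \lambda'_m=\sum_{i=1}^H\chi(m-u_i-3).
\]
These numbers are continuous in $t$. The first can be nonzero only for $m$ in a window $(u_i,u_i+2)$, and the second only for $m$ in a window $(u_i+2,u_i+4)$. All windows are disjoint, and each contains an integer at which the corresponding number equals $1$. If $m$ lies in a window, the indices used by $\phi_m$ lie in a long gap, so $\phi_m\equiv0$.

\emph{The network.}
The network keeps two registers $z,z'\in\R^S$, both initialized to $z_0$. It has $m_*=5H+\lceil(2k+2)/N^2\rceil$ modules, numbered from $0$. Module $m$ performs, in this order,
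\[
z\leftarrow(1-\lambda_m)z+\lambda_mz',\qquad
z'\leftarrow(1-\lambda'_m)z'+\lambda'_mF(z)+\phi_m(z^{(1)}),
\]
where $z^{(1)}$ is the first coordinate of $z$. The output is $z'$. The numbers $\lambda_m$ and $\lambda'_m$ enter as weights, so this is a continuous family on all of $T$, of the stated size.

Suppose that $\sum_\kappa\mu_\kappa(t)\le k$. Then $b_{HJ-1}\le5N^2H+2k+1<m_*N^2$, so the modules cover all windows and all nonzero $w_q$. Assume that $z'=z_{i-1}$ on entering the window $(u_i,u_i+2)$.

In this window $z'$ does not change. Some module sets $z=z'$, and later partial copies preserve this equality. In the next window $z=z_{i-1}$ does not change, and for the same reason $z'$ becomes $F(z_{i-1})$. From then until the next window, or until the end if $i=H$, we have $\lambda_m=\lambda'_m=0$. These modules use all the indices $q\in I_{\kappa_i}$, so by \eqref{eq:sum} they add exactly $e_{\kappa_i}$ to $z'$. Thus $z'=z_i$, and induction completes the proof.
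\end{proof}

\begin{proposition}\label{prop:match}
Let $D,N,L,J,k\in\N^+$ and $\eta\in(0,\frac12)$. Let $c_0,\dots,c_{JL+s-1}:T\to\R$ be continuous, with $|\Delta^sc_m|\le D$ for $0\le m<JL$.

There is a continuous family of $\sigma_1$-NNs $\Psi_t:\R^2\to\R$, of width at most $C_{s,D}N$ and depth at most $C_{s,D}(L+(J+k)/N^2)$, with the following property. If $\dist(c_m(t),\Z+\frac12)\le\eta$ for at most $k$ indices $m$, then
\[
|\Psi_t(j,i)-c_{jL+i}(t)|\le\tfrac12\qquad\text{for all integers }0\le j<J,\ 0\le i<L.
\]
\end{proposition}

\begin{proof}
\emph{Continuous rounding.}
Consider the continuous function that rounds to the nearest integer at distance at least $\eta/2$ from $\Z+\frac12$ and is affine on each remaining interval. Let $\hat c_m$ be its value at $c_m$, so that $|\hat c_m-c_m|\le\frac12$. Put
\[
\nu_m=\min\Big\{1,\ \sigma_1\Big(2-\tfrac2\eta\dist\big(c_m,\Z+\tfrac12\big)\Big)\Big\}.
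\]
Then $\nu_m=1$ whenever $\hat c_m\notin\Z$. For every $t$ as in the statement, $\sum_m\nu_m\le k$.

\emph{Encoding.}
Let $D'=D+2^s$ and $b=4D'+1$. The digits $h_m=\Delta^s\hat c_m+D'$ lie in $[0,2D']$, but they need not be integers. For $0\le j<J$ and $0\le i<L$, define
\[
\rho_{j,i}=\sum_{l=i}^{L-1}h_{jL+l}\,b^{i-l},\qquad
\xi_{j,i}=(\hat c_{jL+i},\dots,\hat c_{jL+i+s-1},\ \rho_{j,i}).
\]
These quantities are continuous in $t$, and $0\le\rho_{j,i}-h_{jL+i}\le2D'/(b-1)=\frac12$.

Fix a continuous piecewise linear function $\varphi$ with $\cO(D')$ pieces that equals $h$ on $[h,h+\frac12]$ for $h=0,\dots,2D'$. Define the $\sigma_1$-NN
\[
G(v_0,\dots,v_{s-1},\rho)=\Big(v_1,\dots,v_{s-1},\ \varphi(\rho)-D'-\sum_{l=0}^{s-1}(-1)^{s-l}\tbinom sl v_l,\ \ b\big(\rho-\varphi(\rho)\big)\Big).
\]
By the definitions of $\Delta^s$ and $\rho_{j,i}$,
\begin{equation}\label{eq:exact}
h_{jL+i-1}\in\Z\quad\Longrightarrow\quad G(\xi_{j,i-1})=\xi_{j,i}\qquad(1\le i<L).
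\end{equation}

\emph{Corrections.}
We use states $(\kappa,y,o,\xi)$, consisting of an address, a counter, an output, and a vector $\xi=(v_0,\dots,v_{s-1},\rho)$. With $\xi_{j,-1}=0$, put
\[
e_{iJ+j}=\big(0,0,0,\ \xi_{j,i}-G(\xi_{j,i-1})\big)\quad(0\le i<L),\qquad e_{LJ+j}=0.
\]
Also put
\[
\mu_j=1,\qquad
\mu_{iJ+j}=\min\Big\{1,\sum_{l=0}^s\nu_{jL+i-1+l}\Big\}\quad(1\le i<L),\qquad
\mu_{LJ+j}=0.
\]
All these functions are continuous. By \eqref{eq:exact}, $\mu_\kappa=1$ wherever $e_\kappa\ne0$. For $t$ as in the statement, $\sum_\kappa\mu_\kappa\le J+(s+1)k$.

\emph{Decoding.}
Fix $\Lambda\ge\max_{m,t}|\hat c_m(t)|$, and let
\[
F(\kappa,y,o,\xi)=\big(\kappa+J,\ y-1,\ o+\sigma_1(v_0-\Lambda|y|)-\sigma_1(-v_0-\Lambda|y|),\ G(\xi)\big).
\]
The size of this network depends only on $s$ and $D$. Start the recurrence of Lemma \ref{lem:recurrence} at $z_0=(j,i+1,0,0)$. For $0\le l\le L$, the state $z_l$ has address $lJ+j$, counter $i+1-l$, and last component $\xi_{j,l-1}$. The output changes only when $F$ is applied to a state with counter $0$. This happens once, at $z_{i+1}$, and adds $\hat c_{jL+i}$. So the output coordinate of $z_{L+1}$ is $\hat c_{jL+i}$.

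Apply Lemma \ref{lem:recurrence} with $H=L+1$, with $2N$ in place of $N$, and with $J+(s+1)k$ in place of $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}\label{sec:proof}

\begin{proof}
\emph{The coefficients.}
Let $R=2K+2s$, and number the points $\beta\in\{-R,\dots,R\}^d$ by
\[
m(\beta)=\sum_{l=1}^d(\beta_l+R)(2R+1)^{l-1}.
\]
Put $J=\lceil(2R+1)^d/L\rceil$ and $M=JL+s$. Then $J\le CN^2L$ and $M\le C(K^d+L)$. Define $c_{m(\beta)}(f)=K^sEf(\beta/K)$, and let the remaining $c_m$ be zero.

Along a row in the direction of $\beta_1$, we have $|\Delta^sc_m(f)|\le\|\partial_1^sEf\|_{L^\infty}$. Every row begins and ends with at least $s$ zeros, so all other differences vanish. Hence $|\Delta^s(c_m(f)+\zeta_m)|\le C$ on $\cF$.

Apply Proposition \ref{prop:match} on $T=\cF$ to the functions $c_m(f)+\zeta_m$. It gives a continuous family $\Psi_f$ of width $CN$ and depth $C(L+k/N^2)$. Writing $m(\beta)=jL+i$ with $0\le i<L$, set $v_\beta=K^{-s}\Psi_f(j,i)$. If $f\notin\Omega(\zeta,\eta,k)$, then $|v_\beta-Ef(\beta/K)|\le2K^{-s}$. For such $f$ we have $|v_\beta|\le C$, and Lemma \ref{lem:quasi} gives
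\begin{equation}\label{eq:Q}
\|f-Q_f\|_{\W^{n,\infty}([0,1]^d)}\le CK^{n-s},\qquad Q_f(x)=\sum_\beta v_\beta\Phi(Kx-\beta).
\end{equation}
It remains to realize $Q_f$. All further weights will be independent of $f$.

\emph{Localization.}
For $\gamma\in\{0,\dots,8s-1\}^d$, define
\[
u^\gamma_l(x)=\dist(Kx_l-\gamma_l,\ 8s\Z),\qquad
B_\gamma=\{x\in[0,1]^d:\ u^\gamma_l(x)\le2s\ \text{for all }l\}.
\]
Lemma \ref{lem:aux}(ii) realizes $u^\gamma$ exactly on the cube. The set $B_\gamma$ is a finite union of disjoint boxes. On each box, the point $\beta\in\gamma+8s\Z^d$ nearest to $Kx$ is constant, with
\[
\beta_l=\gamma_l+8s\Big\lfloor\frac{Kx_l-\gamma_l}{8s}+\frac12\Big\rfloor .
\]
The argument of the floor has fractional part in $[\frac14,\frac34]$. Two applications of Lemma \ref{lem:aux}(i), with $\varepsilon=1/(4L)$, therefore compute first $\beta$, and then $j=\lfloor m(\beta)/L\rfloor$ and $i=m(\beta)-jL$.

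Composing with $K^{-s}\Psi_f$ gives a continuous family $V_{\gamma,f}$ that equals $v_\beta$ on each box of $B_\gamma$. With $\Theta(v,u)=v\prod_l\omega(u_l)$, we obtain
\begin{equation}\label{eq:assemble}
Q_f(x)=\sum_\gamma\Theta\big(V_{\gamma,f}(x),u^\gamma(x)\big)\qquad(x\in[0,1]^d).
\end{equation}
The values of $V_{\gamma,f}$ outside $B_\gamma$ do not matter, because one of the factors $\omega(u^\gamma_l)$ vanishes there.

\emph{The case $n\ge2$.}
Squares and products are realized exactly by $\sigma_2$-NNs. By \eqref{eq:omega}, $\Theta$ is realized for $u\ge0$ by a $\sigma_2$-NN of size at most $C$. Thus \eqref{eq:assemble} defines a network $\phi_f$ equal to $Q_f$ on the cube, and \eqref{eq:Q} applies.

\emph{The case $n\le1$.}
In the formula for $\Theta$, compute the functions $\sigma_1(l-u_i)$ exactly and replace every multiplication by $\mult$ from Lemma \ref{lem:aux}(iii). Call the result $\widetilde\Theta$. Since $\mult$ vanishes on both axes, $\widetilde\Theta(v,u)=0$ for all $v\in\R$ whenever some $u_l\ge2s$.

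There are at most $C$ multiplications. On $[-C,C]\times[0,4s]^d$, all exact intermediate functions have $\W^{1,\infty}$ norm at most $C$. Take the constant $B\ge2s$ in Lemma \ref{lem:aux}(iii) sufficiently large in terms of $s$ and $d$. Induction over the multiplications then gives, on this box,
\[
\|\widetilde\Theta-\Theta\|_{\W^{1,\infty}}\le C(NL)^{-2s}\le CK^{-s}.
\]
Define $\phi_f$ by \eqref{eq:assemble} with $\widetilde\Theta$ in place of $\Theta$, and let $f\notin\Omega(\zeta,\eta,k)$. On each box of $B_\gamma$, the function $V_{\gamma,f}$ is a constant bounded by $C$, and $u^\gamma$ is $K$-Lipschitz. Outside $B_\gamma$, the exact and approximate terms both vanish. All terms are Lipschitz on the cube, so
\[
\|\phi_f-Q_f\|_{\W^{n,\infty}([0,1]^d)}\le CK^{n-s}.
\]
Together with \eqref{eq:Q}, this proves the error bound.

In both cases, $\phi_f$ consists of $(8s)^d$ parallel copies of $\Psi_f$ and at most $C$ fixed networks of width $CN$ and depth $CL$. It is therefore a continuous family of the stated size.
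\end{proof}

\section{Conclusions}

For closed subclasses of the unit ball of $\W^{s,\infty}([0,1]^d)$, the nonlinear widths decide whether the rate $(NL)^{-2(s-n)/d}$ can be attained by continuously selected weights. The rate survives on all continuous families in this ball whose number of parameters is at most a fixed fraction of the number of weights. In the worst case, it falls to the classical rate once the parameters outnumber the weights. We have not optimized the constants in $s$ and $d$, and we have not addressed logarithmic improvements of the rate. It also remains open whether the term $(NL)^{-2r}$ in Theorem \ref{thm:main} can be replaced by the best error that discontinuous selections achieve on $\cK$ itself.

\end{document}
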